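# Sequential vs fixed-size tomography in mixed state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard tomography estimates a Bures-distributed qubit from $N$ copies with an average infidelity of order $N^{-3/4}$. We keep the measurements unchanged and let the data decide only when to stop, so that $N$ becomes the mean number of copies. For every finite quorum, in every dimension, the least error is then asymptotically $\xi(\ln N)^2/N$ with an explicit $\xi$. For standard tomography of equatorial qubits, $\xi=1/(9\pi^2)$. If the copies are requested in $K$ batches, the optimal exponent is $1-4^{-K}$. Under depolarizing noise, neither adaptive nor collective measurements improve these rates. For equatorial states measured along random axes, the least error is asymptotically $16/(9N)$.

## I. INTRODUCTION

Reconstructing a quantum state consumes copies, and a basic task is to find how fast the error can fall with their number. Bagan, Baig, Muñoz-Tapia and Rodriguez [1] studied this for a mixed qubit drawn from the Bures distribution, taking the average infidelity as the error. Collective measurements on $N$ copies give an error of order $1/N$. For states on the equatorial plane, measuring $\sigma_x$ and $\sigma_y$ gives only order $N^{-3/4}$, even with the best processing of the data.

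The slow rate was traced in [2] to a thin shell of nearly pure states. The known remedies change the measurement. One can align it with a preliminary estimate [2,3], or measure several copies jointly [4,5]. The first remedy is known to be fragile, since detector noise removes its scaling advantage [6].

There is another resource, the number of copies itself. The states responsible for the slow rate are rare, and the data betray them: they are the ones for which plain tomography tends to return an unphysical matrix. *How much can be gained by leaving the apparatus untouched and running it longer on those occasions?*

Since the error is averaged over the prior, we average the number of copies too. This is the cost per source in a laboratory that characterizes many independently drawn sources. Sequential estimation is a classical subject [7,8], and stopping rules have been used in quantum testing [9,10] and with quantum confidence sequences [11,12]. We know of no study of their effect on the rate at which the average fidelity approaches one.

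We find that stopping recovers the collective rate up to a factor of order $(\ln N)^2$, and we determine the sharp constant. The exponent $3/4$ turns out to be the first term of the sequence $3/4,\ 15/16,\ 63/64,\dots$, indexed by the number of batches.

## II. BURES METRIC NEAR THE BOUNDARY

Let $\mathcal S$ be either the set of all states on $\mathbb C^d$, $d\ge2$, or the disk of equatorial qubit states. Let $\mathcal T$ be the real space spanned by differences of its elements, with the Hilbert–Schmidt norm. The fidelity is

$$f(\rho,\rho')=\big(\mathrm{tr}|\sqrt\rho\sqrt{\rho'}|\big)^2, \tag{1}$$

which for qubits agrees with Eq. (2) of [1]. We write $\lambda=\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $\rho$, and $v=v_1,\dots,v_d$ for its eigenvectors.

Put $a=\sqrt{\lambda\lambda'}$ and $b=\sqrt{(1-\lambda)(1-\lambda')}$. The von Neumann trace inequality and the Schwarz inequality give $\sqrt f\le\sum_i\sqrt{\lambda_i\lambda_i'}\le a+b\le1$. Hence $f\le b^2-a^2+2a$, that is,

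$$1-f\ge\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2. \tag{2}$$

In the other direction, $\sqrt f\ge\mathrm{tr}\sqrt\rho\sqrt{\rho'}$. For $\rho>0$ and $\Delta=\rho'-\rho$ this yields

$$1-f\le\|\sqrt\rho-\sqrt{\rho'}\|^2=\sum_{i,j}\frac{|\langle v_i|\Delta|v_j'\rangle|^2}{\big(\sqrt{\lambda_i}+\sqrt{\lambda_j'}\big)^2}. \tag{3}$$

With the Powers–Størmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|^2\le\mathrm{tr}|\Delta|$ [13], we obtain

$$1-f\le\min\big\{\sqrt d\,\|\Delta\|,\ \|\Delta\|^2/\lambda\big\}. \tag{4}$$

The Bures prior $d\rho$ has density

$$w(\rho)\propto(\det\rho)^{-1/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-1} \tag{5}$$

with respect to the flat measure on $\mathcal S$ [1,14]. Almost every state is specified by $\lambda$ and a boundary state $\tau$ whose kernel is spanned by $v$. In these coordinates,

$$\rho=(1-\lambda)\tau+\lambda|v\rangle\langle v|,\qquad d\rho=h(\lambda,\tau)\,\frac{d\lambda}{\sqrt\lambda}\,d\nu(\tau). \tag{6}$$

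Here $\nu$ is a finite measure on the states of rank $d-1$. The factor $h$ lies in $[0,1]$, vanishes unless $\lambda$ is the least eigenvalue, and tends to $1$ as $\lambda\to0$, locally uniformly in $\tau$. Both are given in the Appendix. For equatorial states, $d\nu=d\theta/2\pi$.

## III. FIDELITY AND STOPPING RULES

A *quorum* is a list of $J\ge1$ single-copy measurements, each with finitely many outcomes, whose statistics determine the state. They are applied in rotation. Dividing their nonzero operators by $J$ gives a single POVM $\{O_x\}$. With $p_x(\rho)=\mathrm{tr}\,O_x\rho$, the Fisher information per copy is

$$I_\rho(H)=\sum_x\frac{(\mathrm{tr}\,O_xH)^2}{p_x(\rho)},\qquad H\in\mathcal T. \tag{7}$$

We also regard $I_\rho$ as an operator on $\mathcal T$. Its inverse is uniformly bounded, because $p_x\le1$.

Call a state *regular* if $\lambda$ is simple and all $p_x$ are positive. Almost every $\tau$ is regular, since $p_x(\tau)=0$ forces $O_x\propto|v\rangle\langle v|$. On regular states, $\nabla\lambda=|v\rangle\langle v|-\mathbb 1/d$, and the Cramér–Rao standard deviation of $\lambda$,

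$$s(\rho)=\big[\mathrm{tr}(\nabla\lambda\;I_\rho^{-1}\nabla\lambda)\big]^{1/2}, \tag{8}$$

is smooth, positive and bounded.

A *protocol* requests copies in batches whose sizes are multiples of $J$. We write $\lceil\cdot\rceil_J$ for rounding up to such a multiple. From the past outcomes and an independent random seed, the protocol either chooses the size of the next batch or stops with a guess $\hat\rho\in\mathcal S$. If $T$ is the total number of copies, its error and its budget are

$$E=\int d\rho\,\mathbb E_\rho[1-f(\rho,\hat\rho)],\qquad \overline T=\int d\rho\,\mathbb E_\rho T\le N.$$

Let $E(N)$ be the infimum of $E$ over all protocols, and $E_K(N)$ the infimum over those with at most $K$ batches. Positive constants $c,C$ may depend on the dimension and the quorum, and may change from line to line.

### A. An information inequality

Our lower bounds use only the following property of the measurements.

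> (H) Given the past, a batch of $n$ copies has Fisher information at most $nI_\rho$.

Let $\psi_a$ be finitely many functions on $\mathcal S$ with $1-f(\rho,\rho')\ge\sum_a[\psi_a(\rho)-\psi_a(\rho')]^2$. Let $X_a$ be smooth vector fields with $\sum_aI_\rho(X_a)\le1$, compactly supported in an open set of full-rank states on which the $\psi_a$ are smooth. Write $X\psi$ for the directional derivative, and put $\mathrm{div}_wX=\mathrm{div}(wX)/w$. Then every protocol obeys

$$\Big(\sum_a\int d\rho\,X_a\psi_a\Big)^2\le E\,\Big[N+\sum_a\int d\rho\,(\mathrm{div}_wX_a)^2\Big]. \tag{9}$$

This is the van Trees inequality in the form of Gill and Levit [15], combined with Wolfowitz's sequential argument [16].

To prove it, first suppose that $T$ is bounded. Let $P(y|\rho)$ be the probability, or probability density, of the complete record $y$ given the seed. Integrate $[\psi_a(\hat\rho)-\psi_a(\rho)]\,\mathrm{div}(wX_aP)$ by parts over the flat measure. Summing over $y$ and averaging over the seed gives

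$$\int d\rho\,X_a\psi_a=\int d\rho\,\mathbb E_\rho\big\{[\psi_a(\hat\rho)-\psi_a(\rho)]\,[\mathrm{div}_wX_a+X_a\ln P]\big\}.$$

The score $X_a\ln P$ is a sum of batch scores, each of conditional mean zero. It therefore has mean zero, and (H) gives $\sum_a\mathbb E_\rho(X_a\ln P)^2\le\mathbb E_\rho T$. The Schwarz inequality now proves (9).

For unbounded $T$, *truncate the protocol at $n$*: abort it before any batch that would take the total above $n$. This does not increase the cost, and it changes the error by at most $N/n$. Letting $n\to\infty$ completes the proof.

### B. Linear guesses

Our upper bounds use the optimal linear reconstruction of [17,18]. For a full-rank reference state $\omega$, put

$$D_x=\omega+\frac{I_\omega^{-1}\nabla p_x}{p_x(\omega)},\qquad \tilde\rho=\frac1n\sum_{i=1}^nD_{x_i}, \tag{10}$$

where $x_1,\dots,x_n$ are the outcomes of one batch. Since $p_x$ is affine and $\sum_x\nabla p_x=0$, we have $\sum_xp_x(\rho)D_x=\rho$. Thus $\tilde\rho$ is unbiased for every $\rho$. Bounding each variance by the second moment about $\omega$ gives, for $A\in\mathcal T$,

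$$n\,\mathrm{Var}_\rho(\mathrm{tr}A\tilde\rho)\le\max_x\frac{p_x(\rho)}{p_x(\omega)}\ \mathrm{tr}(A\,I_\omega^{-1}A). \tag{11}$$

By Hoeffding's inequality, each moment of $Z=\sqrt n\,\|\tilde\rho-\rho\|$ is bounded uniformly in $n$ and $\rho$, provided $\omega$ stays away from the boundary. When $n$ and $\omega$ depend on earlier batches, these statements hold conditionally on the past.

The guess $\hat\rho$ is the point of $\mathcal S$ nearest to $\tilde\rho$. By convexity, $\|\hat\rho-\rho\|\le Z/\sqrt n$, and (4) gives

$$\mathbb E_\rho(1-f)\le C\min\{\sqrt V,\ V/\lambda\},\qquad V=\mathbb E_\rho(1/n). \tag{12}$$

### C. When to stop

The obvious rule is to fix $\omega$, start with $n_0$ copies, and continue until $\tilde\rho$ is physical. This rule has infinite mean cost. Indeed, $B_n=n\langle v|\tilde\rho|v\rangle$ is a random walk with drift $\lambda$ per copy, and $B_T\ge0$. Wald's identity, applied conditionally on the first $n_0$ outcomes, gives $\lambda\,\mathbb E_\rho T\ge\mathbb E_\rho\max(-B_{n_0},0)$. At a regular $\tau$, the variable $B_{n_0}$ is nonconstant with mean zero, so the right side has a positive limit as $\lambda\to0$. Then (6) gives $\overline T=\infty$.

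The following heuristic points to a better rule. If $n$ copies give an error $\kappa(\rho)/n$, the best allocation is $n\propto\sqrt\kappa$, with total error $(\int d\rho\sqrt\kappa)^2/N$. This is the familiar answer in regular problems [8]. Here $\kappa\simeq s^2/(4\lambda)$, so the integral behaves as $\int d\lambda/\lambda$: the Bures prior sits exactly at the threshold of divergence. We will see that the cutoff lies at $\lambda\approx N^{-2/3}$. A first batch resolves $\lambda$ only to within $N^{-1/2}$, so the cutoff has to be approached in stages.

## IV. RESULTS

### A. A fixed number of batches

*For every quorum, every $K\ge1$ and all sufficiently large $N$,*

$$c\,K^{-3/2}\,N^{-(1-4^{-K})}\ \le\ E_K(N)\ \le\ C_K\,N^{-(1-4^{-K})}. \tag{13}$$

*The lower bound holds for all $N\ge1$, with $c$ independent of $K$.*

Both proofs use the sequence $a_k=\frac43(1-4^{-k})$, which satisfies $a_0=0$ and $a_{k+1}=1+a_k/4$. Similar recursions govern batched bandit problems [19].

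**Lower bound.** Choose a compact set $\mathcal K$ of regular boundary states with $\nu(\mathcal K)>0$. Choose $\lambda_0>0$ so that $h\ge1/2$ and $I_\rho(\partial_\lambda\rho)\le C$ for $\tau\in\mathcal K$ and $\lambda\le\lambda_0$. By Markov's inequality, some $\tau\in\mathcal K$ satisfies both

$$\int_0^{\lambda_0}\frac{d\lambda}{\sqrt\lambda}\,\mathbb E_\lambda T\le C_1N,\qquad \int_0^{\lambda_0}\frac{d\lambda}{\sqrt\lambda}\,\mathbb E_\lambda(1-f)\le C_1E, \tag{14}$$

with $C_1\ge1$. The subscript $\lambda$ refers to the segment (6) issuing from this $\tau$.

The record of the protocol truncated at $n$ has Fisher information at most $Cn$ along the segment. For any event $A$ determined by that record and the seed, the Schwarz inequality bounds $|\partial_\lambda P_\lambda(A)|$ by $\sqrt{Cn}$. Hence

$$|P_\lambda(A)-P_0(A)|\le C_0\lambda\sqrt n, \tag{15}$$

where we may assume $C_0\ge1/\lambda_0$.

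Put $\delta=1/(8K)$ and $M_0=1$, and define

$$b_k=\frac{\delta}{C_0\sqrt{M_k}},\qquad M_{k+1}=\frac{C_1N}{\delta\sqrt{b_k}}.$$

Then $M_k=(C_2K^{3/2}N)^{a_k}$, with $C_2\ge1$ independent of $K$.

Let $T_k$ count the copies in the first $k$ batches, and let $A_k=\{T_k\le M_k,\ T_{k+1}>M_{k+1}\}$. By (14), some $\lambda\le b_k$ has $\mathbb E_\lambda T\le C_1N/\sqrt{b_k}$, and hence $P_\lambda(A_k)\le\delta$. The size of a batch is chosen before its outcomes are seen, so $A_k$ is determined by the record truncated at $M_k$. Thus (15) gives $P_0(A_k)\le2\delta$. Summing over $0\le k<K$, we find

$$P_0(T\le M_K)\ge3/4.$$

Now put $b=1/(8C_0\sqrt{M_K})$, and let $\hat\lambda$ be the least eigenvalue of the guess. One of the events

$$\{T\le M_K,\ \hat\lambda\le b/2\},\qquad\{T\le M_K,\ \hat\lambda>b/2\}$$

has probability at least $3/8$ at $\lambda=0$. By (15), it has probability at least $1/4$ for every $\lambda\le b$. Integrate (2) over $[3b/4,b]$ in the first case and over $[0,b/4]$ in the second. With (14), this gives $E\ge cb^{3/2}\ge cM_K^{-3/4}$, which implies the lower bound in (13).

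The last step also shows that averaging the cost is essential. If $\mathbb E_\rho T\le N$ is required for every state, then $P_0(T\le4N)\ge3/4$. In that case $E\ge cN^{-3/4}$, however many batches are used.

**Upper bound.** Fix a scale $L\ge1$ and an exponent $\gamma=\frac12+\beta$, with $0<\beta\le\frac16$. Put $\epsilon_k=L^{-a_k/2}$, so that $\epsilon_{k+1}^{-2}=L\epsilon_k^{-1/2}$. Let $\hat\rho_k$ be the guess from batch $k$ alone, with $\omega=\mathbb 1/d$, and let $\hat\lambda_k$ be its least eigenvalue. Starting from $\mu_0=1$, choose the batch sizes by

$$n_{k+1}=\Big\lceil\epsilon_{k+1}^{-2}\,(\epsilon_k/\mu_k)^\gamma\Big\rceil_J,\qquad\mu_k=\max(\hat\lambda_k,\epsilon_k). \tag{16}$$

We first show that errors do not accumulate from one batch to the next. Define

$$\ell_k=\max(\lambda,\epsilon_k),\qquad u_k=\ell_k/\epsilon_k,\qquad R_k=\max(\mu_k/\ell_k,\ \ell_k/\mu_k).$$

Since $1\le u_k\le u_{k+1}$ and $\gamma\le2/3$, we have $n_{k+1}\ge\epsilon_{k+1}^{-2}(R_ku_{k+1})^{-2/3}$. Therefore

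$$\frac{|\mu_{k+1}-\ell_{k+1}|}{\ell_{k+1}}\le\frac{\|\hat\rho_{k+1}-\rho\|}{\ell_{k+1}}\le Z_{k+1}R_k^{1/3}u_{k+1}^{-2/3}. \tag{17}$$

If the right side is at most $1/2$, then $R_{k+1}\le2$. Otherwise,

$$\ell_{k+1}/\mu_{k+1}\le u_{k+1}\le(2Z_{k+1})^{3/2}R_k^{1/2},\qquad \mu_{k+1}/\ell_{k+1}\le1+Z_{k+1}R_k^{1/3}.$$

In both cases $R_{k+1}\le(2+2Z_{k+1})^{3/2}R_k^{1/2}$. Conditioning on the past and using Jensen's inequality gives $\mathbb E_\rho R_{k+1}^p\le C_p(\mathbb E_\rho R_k^p)^{1/2}$ for every $p>0$. As $R_0=1$, induction yields

$$\mathbb E_\rho R_k^p\le C_p^2, \tag{18}$$

uniformly in $k$, $L$ and $\rho$. The mean cost of each batch is consequently

$$\overline{n_{k+1}}\le J+CL\epsilon_k^\beta\int_0^1\frac{d\lambda}{\sqrt\lambda}\,\ell_k^{-\gamma}\le\frac{CL}\beta. \tag{19}$$

Now take $\beta=4^{-K}/2$, stop after $K$ batches, and output $\hat\rho_K$. By (18), Eq. (12) holds with $V\le C\epsilon_K^2u_{K-1}^\gamma$. The states with $\lambda\le\epsilon_{K-1}$ contribute at most

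$$C\int_0^\infty\frac{d\lambda}{\sqrt\lambda}\min\{\epsilon_K,\ \epsilon_K^2/\lambda\}=4C\epsilon_K^{3/2}=4CL^{-(1-4^{-K})}.$$

For the other states, $V\le C\lambda^\gamma/(L\epsilon_{K-1}^\beta)$. They contribute at most $CL^{\beta-1}/\beta$, which is of lower order. By (19), the budget is met with $L=c_KN$. This completes the proof of (13).

### B. Unrestricted stopping

Our main result is the following. *For every quorum,*

$$E(N)=[\xi+o(1)]\,\frac{(\ln N)^2}{N},\qquad \xi=\frac19\Big(\int s\,d\nu\Big)^2. \tag{20}$$

*This is attained with at most $\log_4\ln N+2$ batches. Any protocol with an error of this order must allow at least $[1-o(1)]\log_4\ln N$ batches.*

For the scheme of [1], the information in Bloch coordinates is $\frac12\sum_{i=x,y}dr_i^2/(1-r_i^2)$, and $\lambda=(1-r)/2$. On the boundary, $s=|\sin\theta\cos\theta|$, whose mean is $1/\pi$. Thus

$$E(N)\sim\frac{(\ln N)^2}{9\pi^2N}. \tag{21}$$

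**Lower bound.** Let $\mathcal K$ be a compact set of regular boundary states. Take a smooth function $0\le\phi\le1$ that equals $1$ near $\mathcal K$ and has compact support among the regular states. Take a smooth step $0\le\chi\le1$ that vanishes below $1$ and equals $1$ above $2$. By (2), we may apply (9) to

$$\psi=\sqrt\lambda,\qquad X=\chi(\lambda/\epsilon)\,\phi\,\frac{I_\rho^{-1}\nabla\lambda}{s}.$$

We have $I_\rho(X)\le1$ and $X\psi=\chi\phi s/(2\sqrt\lambda)\ge0$. From (6), as $\epsilon\to0$,

$$\int d\rho\,X\psi\ge\Big[\frac12\int_{\mathcal K}s\,d\nu-o(1)\Big]\ln\frac1\epsilon.$$

On the support of $\phi$, the density $w$ is $\lambda^{-1/2}$ times a smooth positive function. Hence $|\mathrm{div}_wX|\le C_\phi/\lambda$, and this divergence vanishes for $\lambda<\epsilon$. The integral on the right of (9) is therefore $O(\epsilon^{-3/2})$.

Choosing $\epsilon=(\ln N/N)^{2/3}$ makes that integral $o(N)$, while $\ln(1/\epsilon)\sim\frac23\ln N$. We obtain

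$$\liminf_{N\to\infty}\frac{NE(N)}{(\ln N)^2}\ge\frac19\Big(\int_{\mathcal K}s\,d\nu\Big)^2.$$

Exhausting the regular boundary by compact sets gives the constant $\xi$.

For the number of batches, suppose $E=O((\ln N)^2/N)$ and $K\le\log_4\ln N$. Then (13) forces $4^{-K}\ln N=O(\ln\ln N)$, which is the stated bound.

**Upper bound.** Fix $0<\eta<1/2$ and a continuous function $g>0$ on $\mathcal S$. Constants may now depend on both. Write $\rho^\eta=(1-\eta)\rho+\eta\mathbb 1/d$.

Run (16) with $\beta=1/6$ for $k=\lceil\log_4\ln L\rceil$ batches. By (19) this costs $O(L\ln\ln L)$ copies on average, and it reaches $L^{-2/3}\le\epsilon_k\le2L^{-2/3}$. Then take one last batch, and form the guess from it with

$$n=\big\lceil L\,g(\hat\rho_k)/\sqrt{\mu_k}\big\rceil_J,\qquad\omega=\hat\rho_k^{\,\eta}. \tag{22}$$

Equation (18) gives $\mathbb E_\rho n\le CL/\sqrt{\ell_k}$ and $\mathbb E_\rho(1/n)\le C\sqrt{\ell_k}/L$. The layer $\lambda<L^{-2/3}$ has prior weight $O(L^{-1/3})$. It therefore contributes $O(L)$ to the cost and, by (12), $O(1/L)$ to the error.

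Outside this layer, set

$$\lambda=L^{-y},\qquad G=n\sqrt\lambda/L,\qquad W=n\lambda(1-f).$$

Then (6) gives

$$\begin{aligned}\overline T&=L\ln L\int d\nu\int_0^{2/3}dy\;h\,\mathbb E_\rho G+O(L\ln\ln L),\\ E&=\frac{\ln L}{L}\int d\nu\int_0^{2/3}dy\;h\,\mathbb E_\rho(W/G)+O(1/L).\end{aligned} \tag{23}$$

Here $\lambda\le\ell_k\le2\lambda$, so both $G$ and $1/G$ are at most $C\sqrt{R_k}$. Also $W\le Z^2$, by (4). These variables thus have uniformly bounded moments of every order, and the integrands in (23) are bounded.

It remains to take the limit $L\to\infty$ at fixed $\tau$ and fixed $0<y<2/3$. In this limit $h\to1$, $\rho\to\tau$ and $u_k\to\infty$. By (17) and (18), $\|\hat\rho_k-\rho\|/\lambda\to0$ in probability. It follows that $G\to g(\tau)$ and $\omega\to\tau^\eta$ in probability. For the last batch,

$$\|\tilde\rho-\rho\|/\lambda=Z\,(GL\lambda^{3/2})^{-1/2}\to0$$

in probability as well. Hence $\hat\rho=\tilde\rho$ with probability tending to one, $\hat\lambda/\lambda\to1$, and the lowest eigenvector of $\hat\rho$ tends to $v$ up to a phase.

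Since $\tau$ has rank $d-1$, all denominators in (3) except the one with $i=j=1$ have positive limits. Therefore

$$W\le\tfrac14\,n\,\langle v|\tilde\rho-\rho|v\rangle^2+o(1)$$

in probability. The moment bounds allow us to take expectations, and (11) gives

$$\limsup_{L\to\infty}\mathbb E_\rho(W/G)\le\frac{s_\eta(\tau)^2}{4g(\tau)},\qquad s_\eta^2=\frac{\mathrm{tr}(\nabla\lambda\;I_{\tau^\eta}^{-1}\nabla\lambda)}{1-\eta}.$$

Bounded convergence and the reverse Fatou lemma turn (23) into

$$\overline T\sim\frac23L\ln L\int g\,d\nu,\qquad E\le[1+o(1)]\frac{\ln L}{6L}\int\frac{s_\eta^2}g\,d\nu.$$

Choose $L$ so that $\frac23L\ln L\int g\,d\nu=(1-\eta)N$. For large $N$ the budget is met, $L\le N$, and $\ln L\sim\ln N$. Thus

$$\limsup_{N\to\infty}\frac{NE(N)}{(\ln N)^2}\le\frac1{9(1-\eta)}\int g\,d\nu\int\frac{s_\eta^2}{g}\,d\nu.$$

As $\eta\to0$, we have $s_\eta\to s$ boundedly and almost everywhere. Next, for $\delta>0$, approximate $s+\delta$ in $L^1(\nu)$ by continuous functions $g\ge\delta$. Finally let $\delta\to0$. The right side tends to $\xi$, which proves (20).

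### C. Isotropic measurements

On the equator, the logarithms in (21) can be removed without any feedback on the settings. Measure each copy along an independent, uniformly random axis in the plane. The outcome is a unit vector $\vec m$ with density $1+\vec r\cdot\vec m$ on the circle. *For this measurement,*

$$E(N)\sim E_2(N)\sim\frac{16}{9N}. \tag{24}$$

For comparison, the optimal errors at fixed sample size are asymptotically $1/N$ for adaptive local measurements [2] and $1/(2N)$ for collective ones [4].

We use Bloch coordinates and the unit vector $\mathbf r=(z,\vec r)$ of [1], where $z=\sqrt{1-r^2}$. Then $1-f=|\mathbf r-\mathbf r'|^2/4$, and $z$ is uniform on $[0,1]$ under the prior. Equations (9)–(11) hold with integrals over the outcomes.

The mean of $(1+r\cos\varphi)^{-1}$ over the circle is $1/z$. From this one finds that $I^{-1}$ has radial eigenvalue $z(1+z)$ and tangential eigenvalue $1+z$. Taking the $\psi_a$ to be the components of $\mathbf r/2$, we get

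$$\kappa(z):=\sum_a\nabla\psi_a\cdot I^{-1}\nabla\psi_a=\frac{(1+z)^2}{4z},\qquad\int_0^1\sqrt\kappa\,dz=\frac43.$$

**Lower bound.** Apply (9) with $X_a=\phi\,I^{-1}\nabla\psi_a/\sqrt\kappa$, where $0\le\phi\le1$ is smooth and compactly supported in the open disk. This gives $\liminf NE(N)\ge(\int d\rho\,\phi\sqrt\kappa)^2$. Letting $\phi$ increase to $1$ yields $16/9$.

**Upper bound.** Take a first batch of $\lceil L^{0.95}\rceil$ copies. Let $\vec r_1$ be twice the mean outcome, projected onto the disk. Put

$$\eta=L^{-0.46},\qquad\vec\omega=(1-\eta)\vec r_1,\qquad z_\omega=\sqrt{1-|\vec\omega|^2}\ge\sqrt\eta.$$

Take a second batch of $n=\lceil L\sqrt{\kappa(z_\omega)}\rceil$ copies, and use the guess of Sec. III B with reference $\vec\omega$.

By Hoeffding's inequality, $|\vec r_1-\vec r|>\eta$ has probability at most $4\exp(-cL^{0.03})$. Since always $n=O(L^2)$, this event is negligible for both cost and error. We therefore condition on a first batch with $|\vec r_1-\vec r|\le\eta$. Then $|\vec\omega-\vec r|\le2\eta$, the number $z_\omega$ lies within constant factors of $z+\sqrt\eta$, and

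$$1+\vec\omega\cdot\vec m\ge(1-\eta)(1+\vec r\cdot\vec m).$$

By (11), the error $\vec\Delta$ of the linear estimate has covariance at most $I_\omega^{-1}/[(1-\eta)n]$. The component of $\vec r$ orthogonal to $\vec\omega$ has length at most $2\eta$, so

$$\mathbb E|\vec\Delta|^2\le\frac CL,\qquad Q:=\mathbb E(\vec r\cdot\vec\Delta)^2\le\frac{C(z_\omega+\eta^2)}n\le\frac{C(z+\sqrt\eta)^{3/2}}L.$$

The first component of the guess is $(z^2-2\vec r\cdot\vec\Delta-|\vec\Delta|^2)_+^{1/2}$. It differs by at most $|\vec\Delta|$ from $z'=(z^2-2\vec r\cdot\vec\Delta)_+^{1/2}$. Moreover, $(z-z')^2$ is bounded by both $2|\vec r\cdot\vec\Delta|$ and $4(\vec r\cdot\vec\Delta)^2/z^2$. Hence

$$\mathbb E(1-f)\le C/L+C\min\{\sqrt Q,\ Q/z^2\}.$$

For $z\le\sqrt\eta$ we have $Q\le Q_0=CL^{-1.345}$. Since $\int_0^\infty\min\{\sqrt{Q_0},Q_0/z^2\}\,dz=2Q_0^{3/4}$, this layer contributes $O(\sqrt\eta/L+Q_0^{3/4})=o(1/L)$.

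For $z>\sqrt\eta$ we have the integrable bound $L\,\mathbb E(1-f)\le C/\sqrt z$. Also $n/L\le C/\sqrt z$ for all $z$.

At fixed $z>0$, we have $\vec\omega\to\vec r$, $n/L\to\sqrt\kappa$ and $\mathbb E|\vec\Delta|^3=O(n^{-3/2})$. Taylor expansion and the covariance bound give $\limsup n\,\mathbb E(1-f)\le\kappa$. Integrating over the prior, we find $\overline T\sim4L/3$ and $E\le[4/3+o(1)]/L$. This proves (24).

### D. Collective measurements on noisy copies

Suppose that every copy undergoes a known depolarization $\rho\mapsto(1-q)\rho+q\mathbb 1/d$, with $0<q<1$, before it is measured. The aim is still to estimate $\rho$. Allow an arbitrary collective measurement on each batch, chosen from the earlier outcomes, with only classical data kept between batches.

*The least error is then of order $N^{-(1-4^{-K})}$ with $K$ batches, and of order $(\ln N)^2/N$ without restriction. Any fixed quorum attains these orders.*

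For the upper bounds, a quorum preceded by this invertible channel is again a quorum, so (13) and (20) apply.

For the lower bounds, recall that the Fisher information of any measurement is at most the quantum Fisher information, which is additive over copies [20]. At a state with eigenvalues $\lambda_i$, the latter equals $\sum_{i,j}2|H_{ij}|^2/(\lambda_i+\lambda_j)$ in the direction $H$. Every eigenvalue of a noisy copy is at least $q/d$. Thus (H) holds with $I_\rho(H)=(d/q)\|H\|^2$. The proofs in Secs. IV A and IV B apply to this form, with "regular" now meaning only that $\lambda$ is simple.

In particular, the best collective measurement on a fixed sample of noisy copies has an error of order $N^{-3/4}$. Ordinary tomography in two batches achieves order $N^{-15/16}$ at the same mean cost.

## V. CONCLUSIONS

The $N^{-3/4}$ law of tomography depends on fixing the sample size as well as the measurements. When only the mean sample size is fixed, every finite quorum reaches $\xi(\ln N)^2/N$, and no stopping rule does better. The constant is determined by how precisely the quorum estimates a vanishing eigenvalue. Each additional batch divides the gap between the exponent and $1$ by four. On the equator, random axes and two batches give the rate $1/N$ itself. With depolarizing noise, stopping improves the rate while adaptive and collective measurements do not.

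These statements are asymptotic at fixed dimension, and we have not estimated the gain at moderate $N$. The gain comes from spending many copies on rare states. For a finite quorum, the improvement in rate disappears if the budget must be met for each state separately.

## APPENDIX

For equatorial states, $d\rho=r\,dr\,d\theta/(2\pi\sqrt{1-r^2})$. Substituting $r=1-2\lambda$ gives (6), with $d\nu=d\theta/2\pi$ and $h=(1-2\lambda)/\sqrt{1-\lambda}$ for $\lambda<1/2$.

For the full state space, define on the probability simplex

$$\Phi_{n,a}(t)=\prod_{i=1}^nt_i^a\prod_{i<j}\frac{(t_i-t_j)^2}{t_i+t_j}.$$

Its integral is [21]

$$\mathcal Z_{n,a}=\frac{\pi^{n/2}\,2^{-n(n+2a)}}{\Gamma\big(n(n+2a+1)/2\big)}\prod_{i=1}^n\frac{i!\;\Gamma(i+2a+1)}{\Gamma(i+a+1/2)}.$$

Under the Bures prior, the eigenvectors are Haar distributed and the unordered eigenvalues have density $\Phi_{d,-1/2}/\mathcal Z_{d,-1/2}$. Single out the least eigenvalue, which gives a factor $d$. Write the others as $\lambda_i=(1-\lambda)t_i$, which gives a Jacobian $(1-\lambda)^{d-2}$. This yields (6), with

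$$h=(1-\lambda)^{(d^2-3)/2}\prod_{i=2}^d\frac{(\lambda_i-\lambda)^2}{\lambda_i(\lambda_i+\lambda)}$$

when $\lambda<\lambda_i$ for all $i\ge2$, and $h=0$ otherwise. The stated properties of $h$ follow from this expression.

The measure $\nu$ is unitarily invariant, and under it the nonzero eigenvalues of $\tau$ have density $d\,\Phi_{d-1,1/2}/\mathcal Z_{d,-1/2}$. Its total mass is $d\,\Gamma(d^2/2)/[\sqrt\pi\,\Gamma((d^2-1)/2)]$. If $\bar s$ is the mean of $s$ under the normalized measure, the constant in (20) is therefore

$$\xi=\frac{d^2}{9\pi}\left[\frac{\Gamma(d^2/2)}{\Gamma((d^2-1)/2)}\right]^2\bar s^{\,2}.$$

For a qubit measured along three orthogonal axes, $s^2=\frac34(1-n_x^4-n_y^4-n_z^4)$ at the pure state with Bloch vector $\vec n$. With $dn$ the uniform probability measure on the sphere,

$$\xi=\frac4{3\pi^2}\Big(\int dn\,\sqrt{1-n_x^4-n_y^4-n_z^4}\Big)^2.$$
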